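# Straight-Through Training of Wide 1-Bit Neural Networks Diverges at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daliri, Song and Yang proposed that a wide 1-bit network trained with the straight-through estimator (STE) behaves like a kernel method, improves with width, and stays close to its full-precision counterpart. We prove that for two-layer ReLU networks with hidden weights in $\{-1,+1\}$, all three properties fail on very simple data. For uniform inputs on the sphere and an open set of targets, the time-averaged test loss of straight-through SGD grows without bound, at *every* constant learning rate, over a horizon polynomial in the width $m$. The set contains the single neuron $\mathsf{ReLU}(x_1)$ and almost every polynomial of degree at most three. In the plane the growth is polynomial, which gives an inverse scaling law.

The linearized kernel dynamics are stable for every target, so they cannot detect this failure. Its cause is that latent weights pile up at the sign threshold and then flip together. For one full-batch problem we solve the infinite-width dynamics in closed form. The error follows a power law and then erupts, at a training time that stays finite as the learning rate tends to zero. Finally, a small change to the backward pass removes the pile-up and attains the best test loss of any such 1-bit network up to $O(\log m/\sqrt m)$.

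## 1 Introduction

Language models with one-bit or ternary weights can be trained from scratch, and they improve with size [WMD+23, MWM+24] much as ordinary models do [KMH+20]. Training keeps a real latent value behind each weight. The forward pass uses its sign, and the backward pass treats the sign as the identity [BLC13, CBD15].

Daliri, Song and Yang [DSY24] asked why this procedure should scale. For a two-layer ReLU network they argued that width forces kernel behavior, that the loss then decays as a power of the width, and that the *generalization difference* from a full-precision network stays negligible. Eamaz [Eam26] later showed, for networks with quantized activations, that the relevant kernel counts threshold crossings and can have the wrong sign. In both accounts a kernel decides the outcome, and a stable kernel with small steps means successful training.

We show that this picture misses an effect that eventually dominates. The update of a latent weight passes through the ReLU gate of its neuron, and the gate depends on the sign of that same weight. The weight therefore has one velocity on each side of zero. A part of the target that no 1-bit network can fit keeps these velocities apart, and weights are squeezed against the threshold. Smaller steps make the resulting pile thinner, but at a given training time they do not make it lighter.

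In Section 4.1 we solve an example exactly and find an effective learning rate proportional to the *sum* of all past learning rates. Section 4.2 contains the main theorem, divergence of SGD at every learning rate. It holds at finite width, from the standard random initialization, and in every dimension $d\ge2$. A version holds when the output weights are real and trained. In Section 5 we deduce that the generalization difference is unbounded. We then show that removing the dependence of an update on its own sign restores kernel behavior and a power law in the width.

## 2 Related Work

**Training Theory for Quantized Networks.** Early guarantees concern convex losses [LDX+17] or planted models [LYX23]. Recent work treats high-dimensional dynamics [IKS25], stability with binary activations [Yin26], and the end states of straight-through SGD [Eam27]. The closest result is [Eam26, Theorem 3.1], where the loss grows on a three-point dataset over an interval that lengthens with the width. That failure is predicted by the threshold kernel and disappears when the first-layer step is halved. The backward pass there has no gates, so the two velocities studied here coincide. Our failure occurs with a stable kernel, on isotropic inputs, and at all step sizes.

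**Weight Oscillations.** It is known that individual latent weights can be drawn to a threshold and oscillate there [BWL19, NFBB22, WPS25]. One might expect these oscillations to average out in a wide network, and [Eam27] proves that they are cheap in certain regimes. We prove that in the NTK scaling they can add up coherently.

**Neural Tangent Kernel and Other Tools.** The full-precision baseline is the theory of [JGH18, DZPS18, LXS+19]. We use a standard energy-increment argument, known as quantitative differentiation [Che12], to find a time window on which a path is nearly straight. Our modified backward pass uses exact one-bit differences, an idea familiar from gradient estimators for stochastic binary variables [TL15, SYF20].

## 3 Preliminary

### 3.1 Quantization and Problem Setup

**Data.** Samples $(x_t,y_t)$ are i.i.d., with $x_t$ on the unit sphere of $\mathbb R^d$, $d\ge2$, and $y_t$ bounded. The target is $f^*(x)=\mathbb E[y\mid x]$, and noise is allowed but not required. Inner products and norms of functions are those of $L^2$ of the input law.

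We call the input law *symmetric* if it is invariant under permutations and sign changes of the coordinates, and $\sigma\cdot x\ne0$ almost surely for all $\sigma\in\{\pm1\}^d$. Examples are the uniform law and generic finite training sets closed under these symmetries.

**Model.** Let $\phi_\sigma(x)=\mathsf{ReLU}(\sigma\cdot x)$. The network and its loss are
$$f_t=\frac1{\sqrt m}\sum_{r=1}^m a_r(t)\,\phi_{\sigma_r(t)},\qquad \sigma_r(t)=\mathsf{Sign}(w_r(t)),\qquad \mathsf L(t)=\|f_t-f^*\|^2 .$$
We initialize $w_r(0)\sim\mathcal N(0,I_d)$ and $a_r(0)\sim\mathsf{Uniform}\{\pm1\}$ independently. This is the model of [DSY24] with the plain sign quantizer. Their version also stores the mean and standard deviation of each $w_r$ as real numbers. Their fixed output scale $\kappa$ can be absorbed into the labels and the learning rate.

**Training.** With $\rho_t=y_t-f_t(x_t)$, straight-through SGD is
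$$w_r(t+1)=w_r(t)+\frac{\eta\rho_t}{\sqrt m}\,a_r(t)\mathbf 1_{\sigma_r(t)\cdot x_t\ge0}\,x_t,\qquad a_r(t+1)=a_r(t)+\frac{\eta'\rho_t}{\sqrt m}\,\phi_{\sigma_r(t)}(x_t).\tag{1}$$
Here $\eta>0$ and $\eta'\geq0$. The choice $\eta'=0$ freezes the output layer, as in [DSY24]. We write $\overline{\mathsf L}(T)=\frac1T\sum_{t=0}^T\mathsf L(t)$.

### 3.2 Edges and Velocities

A residual $g$ pushes a neuron with pattern $\sigma$ and output weight $1$ in the direction
$$G^\sigma(g)=\mathbb E\big[g(x)\mathbf 1_{\sigma\cdot x\ge0}\,x\big].$$
Let $e$ be an edge of the cube $\{\pm1\}^d$ in direction $k$, with endpoints $\sigma^\pm$ and $\sigma_k^\pm=\pm1$. Its *jump* and its *mean velocity* are
$$J_e=\phi_{\sigma^+}-\phi_{\sigma^-},\qquad \bar v_e(g)=\tfrac12\big(G_k^{\sigma^+}(g)+G_k^{\sigma^-}(g)\big).$$
Every network lies in $\mathcal F=\operatorname{span}\{\phi_\sigma\}$. Let $\mathcal G=\{(\langle g,J_e\rangle)_e:g\in L^2\}$, and let $\psi_k(x)=\mathbb E_\sigma[\sigma_kx_k\mathbf 1_{\sigma\cdot x\ge0}]$ with $\sigma$ uniform. Two continuous seminorms govern our results:
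$$\gamma(g)=\max_{j,k}\langle g,\psi_j-\psi_k\rangle,\qquad \operatorname{curl}(g)=\operatorname{dist}_\infty(\bar v(g),\mathcal G).$$
The first measures a squeezing force that the network cannot cancel. The second measures a force that moves neurons around the cube without changing the output.

For a symmetric law both vanish on $\mathcal F$. The curl also vanishes on the larger space
$$\mathcal S=\mathcal F+\{\text{functions even in each coordinate}\}+\{\text{odd functions}\},$$
which contains all additive functions $\sum_kg_k(x_k)$ (Lemma B.1).

### 3.3 Recalling the Kernel Prediction

Put $\nu=\eta2^{-d}/\sqrt{2\pi}$. If the latent weights kept their initial density near zero, counting crossings in the manner of [Eam26] would give, for $\eta'=0$ and full batches,
$$f_{t+1}=f_t+2\nu\sum_e\bar v_e(f^*-f_t)\,J_e .\tag{2}$$
We call (2) the *kernel prediction*. For uniform inputs and small $\eta$ it converges geometrically for every target (Lemma B.2).

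## 4 Kernel Behavior and Training Divergence

### 4.1 An Exact Solution

**Theorem 4.1** (informal version of Theorem C.1). *Train with full batches on $f^*=x_1^2-x_2^2+bx_1$, with uniform inputs, small $b>0$ and $f_0=0$. Let $\alpha=\eta/(4d\sqrt{2\pi})$. At infinite width $f_t=(b-q_t)x_1$, where*
$$q_t=b\int_0^\infty(1-\alpha u)^t\,ue^{-u}\,du,$$
*until $|q_t|$ exceeds a constant that depends only on $d$. This happens for every $\eta$. As $\eta\to0$ it happens at $\alpha t\to s_*\approx3.59$, and before that time $q_t\approx b(1+\alpha t)^{-2}$.*

*Proof sketch.* For one of the two output signs, the density at the threshold after $t$ steps is $t+1$ times the initial density. This gives a linear recursion whose gain grows with $t$. ∎

The kernel prediction is $q_t=b(1-2\alpha)^t$. The true dynamics average this expression over learning rates with unbounded support, so no step size is small enough.

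### 4.2 Training Divergence

The example relies on a symmetric start. Our main result does not.

**Theorem 4.2** (informal version of Theorem E.1). *Let the input law be symmetric, $\eta'=0$, $\gamma(f^*)>0$ and $\operatorname{curl}(f^*)\le c\,\gamma(f^*)$. For every $\eta>0$, with probability tending to one as $T\to\infty$, uniformly over widths $m\ge T^4$,*
$$\overline{\mathsf L}(T)\ge(\log T)^{1/12}.$$
*For uniform inputs and targets close to $\mathcal S$, the same holds with a trained output layer.*

*Proof sketch.* All flips of a coordinate in one step move the linear part of the network in the same direction. A small loss therefore allows only few flips per step. On the other hand, $\gamma>0$ forces new neurons to reach a threshold at a linear rate. We find a window in which the velocities are nearly constant and new neurons keep arriving. They cannot oscillate, so they pass through. All other crossings in the window have compatible directions, and the network moves by an amount proportional to the length of the window. This contradicts the small loss. ∎

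For uniform inputs the hypotheses hold on an $L^2$-neighborhood of $\mathsf{ReLU}(x_1)$. They also hold near every polynomial of degree at most three in which the coefficients of $x_1^2,\dots,x_d^2$ are not all equal (Lemma B.3).

**Inverse Scaling Law.** Say that $x$ has a *dominant coordinate* if $|x_j|>\sum_{i\ne j}|x_i|$ for some $j$. Slightly perturbed one-hot vectors have one, and so does almost every point of the circle.

**Theorem 4.3** (informal version of Theorem F.1). *If moreover the inputs have a dominant coordinate, $\eta'=0$ and $\operatorname{curl}(f^*)=0$, then $\overline{\mathsf L}(T)\ge T^{1/4}$ with probability tending to one. In particular, the average loss over the first $m^{1/4}$ steps is $\Omega(m^{1/16})$.*

*Proof sketch.* The mean squeezing force is now constant in time. This lets us bound the total distance of the latent weights from their thresholds in two ways, and the bounds are incompatible when the loss is small. ∎

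**Scope.** The dimension is fixed, and the constants depend on it. We do not claim that the exponents are sharp. Unbounded growth is proved for single-sample SGD with constant steps and $T\le m^{1/4}$. For full batches we prove only the eruption in Theorem 4.1. A trained output layer gives each neuron a real scale, but our proofs do not cover the mean-and-variance dequantization of [DSY24].

## 5 Generalization Difference

### 5.1 Comparison with Full Precision

Let $f'_t$ be the network with $\mathsf{Sign}$ removed, trained by SGD on the same samples.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.2 with $\eta'=0$ and $\eta\le1$, the generalization difference $\frac1T\sum_{t\le T}\|f_t-f'_t\|^2$ tends to infinity in probability as $m\to\infty$ and then $T\to\infty$.*

*Proof.* For fixed $T$ and $m\to\infty$, the network $f'$ follows kernel SGD from a Gaussian process, with a kernel $\Theta$ satisfying $\Theta(x,x)=1/2$ [JGH18, LXS+19]. Put $\rho'_t=y_t-f'_t(x_t)$ and $\rho^0_t=y_t-f'_0(x_t)$. In this limit, one step changes the squared RKHS norm of $f'_t-f'_0$ by
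$$2\eta\rho'_t(\rho^0_t-\rho'_t)+\tfrac12\eta^2(\rho'_t)^2\le\eta\big((\rho_t^0)^2-\tfrac12(\rho'_t)^2\big).$$
Hence $\sum_t(\rho'_t)^2\le2\sum_t(\rho^0_t)^2$, and the expected average loss of $f'$ is bounded uniformly in $T$. Now apply Markov's inequality, Theorem 4.2 and $\|f_t-f_t'\|^2\ge\frac12\mathsf L(t)-\|f'_t-f^*\|^2$. ∎

### 5.2 Restoring the Scaling Law

In the update (1) of $w_{r,k}$, replace $\mathbf 1_{\sigma_r\cdot x\ge0}\,x_k$ by
$$\tfrac12\big(\mathsf{ReLU}(z+x_k)-\mathsf{ReLU}(z-x_k)\big),\qquad z=\sigma_r\cdot x-\sigma_{r,k}x_k.\tag{3}$$
This equals $J_e(x)/2$. It agrees with the STE unless flipping the weight would change the gate, and a step still costs $O(md)$ operations. Let $f^\flat$ be the orthogonal projection of $f^*$ onto $\mathcal F$. No network of any width has loss below $\|f^\flat-f^*\|^2$.

**Theorem 5.2** (informal version of Theorem G.1). *For every data distribution, training both layers with (3) for $T=\Theta(\sqrt m\log m)$ steps at rate $m^{-1/2}$ gives, with probability $0.99$,*
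$$\mathsf L(T)\le\|f^\flat-f^*\|^2+O(\log m/\sqrt m).$$

*Proof sketch.* The two velocities on each edge now coincide, so the weights near a threshold move rigidly and their density stays flat. The network then tracks SGD for a positive definite kernel on $\mathcal F$. ∎

## 6 Conclusion

Width does not turn straight-through training of 1-bit ReLU networks into a kernel method. The weights near the thresholds remember the whole trajectory, and a part of the target that cannot be fitted makes this memory destabilize training at any constant step size. The kernel picture and a power law in the width both return once an update no longer depends on its own sign. The exact growth rate of the loss, and its behavior under decaying learning rates, remain open.

---

# Appendix

**Roadmap.** Appendix A collects tools, and Appendix B studies symmetry and the kernel prediction. Appendix C gives the exact solution. Appendix D describes the flip patterns of a run with small loss. Appendices E and F prove the divergence theorems, and Appendix G analyzes the modified estimator.

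## A Preliminary

**Notations.** Constants $c,C$ and $O(\cdot)$ may depend on the data law, and in Appendices D–F on $\eta,\eta'$. They never depend on $m$ or $T$. We use the rescaled latent weights $z_r=\sqrt m\,w_r/\eta$. The *mass* of a set of neurons is its cardinality divided by $\sqrt m$. A neuron *flips at step $t$* if $\sigma_r(t+1)\ne\sigma_r(t)$.

**Fact A.1** (Azuma–Hoeffding). *If a martingale $M$ with $M_0=0$ has increments bounded by predictable numbers $b_t$, then $\Pr[\max_{t\le T}|M_t|\ge\lambda,\ \sum_{t<T} b_t^2\le v]\le2e^{-\lambda^2/(2v)}$.*

**Fact A.2** (Dvoretzky–Kiefer–Wolfowitz [Mas90]). *The empirical distribution function of $n$ i.i.d. real variables is uniformly within $\lambda/\sqrt n$ of the true one with probability at least $1-2e^{-2\lambda^2}$.*

**Lemma A.3** (Rounding). *For each subspace $\mathcal G\subseteq\mathbb R^n$ there is $c_1\in(0,\frac12]$ with the following property. If $\tau>0$ and $\operatorname{dist}_\infty(v,\mathcal G)\le c_1\tau$, then some $v'\in\mathcal G$ satisfies:*

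- *$\|v'-v\|_\infty\le\tau/2$.*
- *Whenever $v'_e\ne0$, we have $|v_e|>c_1\tau$ and $v'_ev_e>0$.*

*Proof.* For $Z\subseteq[n]$ let $\mathcal G_Z$ consist of the vectors in $\mathcal G$ that vanish on $Z$. The seminorms $\operatorname{dist}_\infty(v,\mathcal G_Z)$ and $\max\{\operatorname{dist}_\infty(v,\mathcal G),\max_{e\in Z}|v_e|\}$ have the same kernel. So the first is at most $A$ times the second, with one $A\ge1$ for all $Z$.

Put $\tau_i=\tau(2A)^{-i}$ and $c_1=(2A)^{-n-1}$. One of the intervals $(\tau_{i+1},\tau_i]$, $0\le i\le n$, contains no $|v_e|$. Take $Z=\{e:|v_e|\le\tau_{i+1}\}$. A nearest point $v'\in\mathcal G_Z$ is within $A\tau_{i+1}=\tau_i/2$ of $v$, while $|v_e|>\tau_i$ outside $Z$. ∎

## B Symmetry and the Kernel Prediction

For $S\subseteq[d]$ let $\chi_S(\sigma)=\prod_{k\in S}\sigma_k$. Let $H_S$ be the space of functions that are odd in each $x_k$ with $k\in S$ and even in the other coordinates. For a symmetric law these spaces are orthogonal.

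Put $\hat\phi_S=\mathbb E_\sigma[\chi_S(\sigma)\phi_\sigma]\in H_S$. Since $\phi_\sigma=(\sigma\cdot x+|\sigma\cdot x|)/2$, we have $\hat\phi_{\{k\}}=x_k/2$, and $\hat\phi_S=0$ for odd $|S|\ge3$. For an edge $e$ in direction $k$ let $D_S(e)=\mathbf 1_{k\in S}\chi_{S\setminus\{k\}}(\sigma^+)$. The vectors $D_S$ are orthogonal, and
$$\phi_\sigma=\sum_S\chi_S(\sigma)\hat\phi_S,\qquad J_e=2\sum_SD_S(e)\hat\phi_S .$$
Thus $\mathcal G$ is spanned by the $D_S$ with $S\in\mathcal A:=\{S\ne\emptyset:\hat\phi_S\neq0\}$, and
$$v'=\sum_{S\in\mathcal A}v'_SD_S\quad\text{equals}\quad(\langle g,J_e\rangle)_e\quad\text{for}\quad g=\sum_{S\in\mathcal A}\frac{v'_S\,\hat\phi_S}{2\|\hat\phi_S\|^2}.\tag{4}$$

**Lemma B.1.** *For a symmetric law, $\gamma$ vanishes on $\mathcal F$ and $\operatorname{curl}$ vanishes on $\mathcal S$. Moreover $\bar v(\hat\phi_S)=\lambda_SD_S$ for some numbers $\lambda_S$.*

*Proof.* For $g\in H_S$, the substitution $x\mapsto(\sigma_kx_k)_k$ gives
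$$G_k^\sigma(g)=\chi_S(\sigma)\,\sigma_k\,G_k^{\mathbf 1}(g),\qquad\text{hence}\qquad \bar v_e(g)=D_S(e)\,G_k^{\mathbf 1}(g).\tag{5}$$
The function $\hat\phi_S$ is invariant under permutations of $S$, so $G_k^{\mathbf 1}(\hat\phi_S)$ has the same value $\lambda_S$ for all $k\in S$. Therefore $\bar v(\mathcal F)\subseteq\mathcal G$.

By (5), $\bar v$ vanishes on $H_\emptyset$. For odd $g$ we have $G^\sigma(g)=\mathbb E[g(x)x]/2$, so $\bar v(g)$ is a combination of the $D_{\{k\}}$.

Finally, $\psi_k\in H_\emptyset$, and $\langle\hat\phi_\emptyset,\psi_k\rangle$ does not depend on $k$. Hence $\gamma=0$ on $\mathcal F$. ∎

For uniform inputs we use the arc-cosine formula [CS09, Tia17]. If $u$ and $w$ make the angle $\vartheta$, then
$$\mathbb E\big[\mathsf{ReLU}(u\cdot x)\mathbf 1_{w\cdot x\ge0}\,x\big]=\frac1{2\pi d}\Big((\pi-\vartheta)u+\|u\|_2\sin\vartheta\,\frac w{\|w\|_2}\Big).\tag{6}$$

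**Lemma B.2.** *For uniform inputs, $\lambda_S>0$ whenever $|S|=1$ or $|S|$ is even and positive. Consequently (2) converges geometrically for every target when $\eta$ is small.*

*Proof.* We have $\lambda_{\{k\}}=1/(4d)$. Let $|S|$ be even, $k\in S$, $\bar\sigma=\frac1d\sum_i\sigma_i$ and $\beta_j=\binom{2j}j4^{-j}$. Then
$$\begin{aligned}2\pi d\,\lambda_S&=\mathbb E_\sigma\big[\chi_{S\setminus\{k\}}\arcsin\bar\sigma+\chi_S\sqrt{1-\bar\sigma^2}\big]\\&=\sum_{j\ge0}\beta_j\Big(\frac{\mathbb E[\chi_{S\setminus\{k\}}\bar\sigma^{2j+1}]}{2j+1}-\frac{\mathbb E[\chi_S\bar\sigma^{2j+2}]}{2j+2}\Big),\end{aligned}$$
where the first step uses (6) and the second expands both functions in power series.

Powers of a sum of coordinates have nonnegative Fourier coefficients. So the first numerator is nonnegative, and it is positive for large $j$. The first numerator minus the second equals $\frac1d\sum_i\mathbb E[\bar\sigma^{2j+1}\chi_S(\sigma_k-\sigma_i)]$. Terms with $i\in S$ vanish by symmetry. For $i\notin S$ the term is $\mathbb E[\bar\sigma^{2j+1}\chi_{S\setminus\{k\}}(1-\sigma_k\sigma_i)]$. It is nonnegative, because on $\{\sigma_i=-\sigma_k\}$ the quantity $d\bar\sigma$ is the sum of the remaining coordinates. Hence $\lambda_S>0$.

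In (2), $f_t-f_0$ stays in the span of the $\hat\phi_S$ with $S\in\mathcal A$. These are eigenfunctions with positive eigenvalues, since $\sum_e\bar v_e(\hat\phi_S)J_e=2^d|S|\lambda_S\hat\phi_S$. ∎

**Lemma B.3.** *For uniform inputs the following hold.*

- *Part 1. $G^\sigma(x_1^2-x_2^2)=(\theta\sigma_1,-\theta\sigma_2,0,\dots,0)$ for some $\theta=\theta(d)>0$.*
- *Part 2. A polynomial of degree at most three with quadratic part $x^\top Ax$ has $\operatorname{curl}=0$ and $\gamma=\theta\max_{j,k}(A_{jj}-A_{kk})$.*
- *Part 3. $\mathsf{ReLU}(x_1)$ lies in $\mathcal S$ and has $\gamma>0$.*

*Proof.* Homogeneity and Gaussian integration by parts give $\langle x_1^2-x_2^2,\mathsf{ReLU}(w\cdot x)\rangle=c(w_1^2-w_2^2)/\|w\|_2$ with $c>0$. Differentiating at $w=\sigma$ proves Part 1.

By (5) and symmetry, $\bar v(x_ix_j)$ is a multiple of $D_{\{i,j\}}$ for $i\neq j$, and $D_{\{i,j\}}\in\mathcal G$ by Lemma B.2. All other monomials of degree at most three lie in $\mathcal S$. Only the squares contribute to $\gamma$. For $g\in H_\emptyset$ we have $\langle g,\psi_k\rangle=G_k^{\mathbf 1}(g)$, so Part 1 and symmetry give $\langle\sum_iA_{ii}x_i^2,\psi_j-\psi_k\rangle=\theta(A_{jj}-A_{kk})$. This proves Part 2.

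For Part 3, write $\mathsf{ReLU}(x_1)=(x_1+|x_1|)/2$. Formula (6) gives $\langle\mathsf{ReLU}(x_1),\psi_1-\psi_2\rangle=\arcsin(1/\sqrt d)/(2\pi d)$. ∎

## C The Exact Solution

**Theorem C.1.** *Assume the following.*

- *Inputs are uniform, $\eta'=0$, and each update in (1) is replaced by its expectation over the sample.*
- *We draw $m/2$ Gaussian vectors and use each once with each output sign, so that $f_0=0$.*
- *$f^*=x_1^2-x_2^2+bx_1$ with $0<b<2d\theta$.*
- *$\alpha$ and $q_t$ are as in Theorem 4.1, and $t_*=\min\{t:|q_t|>2d\theta\}$.*

*Then:*

- *Part 1. For each $t\le t_*$, $f_t\to(b-q_t)x_1$ in probability as $m\to\infty$.*
- *Part 2. $t_*<\infty$ for every $\eta>0$.*
- *Part 3. Let $s_*$ solve $s\log s-s=1$. As $\eta\to0$, $\alpha t_*\to s_*$, and $q_{\lfloor s/\alpha\rfloor}\to b(1+s)^{-2}$ for $0\le s<s_*$.*

*Proof of Part 1.* We use induction on $t$. Suppose that the claim holds at all times $s<t$,, and put $u_s=q_s/(2d)$, so that $|u_s|\le\theta$. By Lemma B.3, the step of $z_r$ at time $s$ converges, uniformly in $r$, to
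$$a_r\,(u_s+\theta\sigma_{r,1},\,-\theta\sigma_{r,2},\,0,\dots,0).$$

Only neurons with a coordinate of $z_r(0)$ of size $O(1)$ can flip. Those with two such coordinates have vanishing mass. For each edge and each output sign, the mass distribution of the small coordinate converges locally to $\nu$ times Lebesgue measure. For all but finitely many starting points, the limiting trajectory avoids zero up to time $t$, and its signs are then stable under small changes of the steps. So we may compute crossings from the limiting flow.

In directions $k\ge2$ this flow is odd, and there is no net crossing. In direction $1$, the variable $\xi=a z_{r,1}$ of a neuron with output sign $a$ obeys
$$\xi\mapsto\xi+u_s+a\theta\,\mathsf{Sign}(\xi).$$
For $a=+1$ no point crosses zero.

For $a=-1$, one step sends Lebesgue measure to itself plus one extra copy on $[u_s-\theta,u_s+\theta)$. It also sends Lebesgue measure on $[u_{s-1}-\theta,u_{s-1}+\theta)$ to Lebesgue measure on $[u_s-\theta,u_s+\theta)$. After $t$ steps there are therefore $t$ extra copies on $[u_{t-1}-\theta,u_{t-1}+\theta)$. Far positive points have moved by $\sum_{s<t}u_s-\theta t$. The net length that has crossed to $\xi>0$ is thus
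$$\sum_{s<t}u_s-\theta t+t(u_{t-1}+\theta)=\sum_{s<t}u_s+tu_{t-1}.$$

Each unit of mass crossing in this direction adds $J_e$ to the network, and the jumps in direction $1$ sum to $2^{d-1}x_1$. Hence $f_t\to\alpha(\sum_{s<t}q_s+tq_{t-1})x_1$. A geometric sum and an integration by parts give
$$\alpha\sum_{s<t}q_s=b\int_0^\infty\big(1-(1-\alpha u)^t\big)e^{-u}du,\qquad \alpha tq_{t-1}=b\int_0^\infty(1-\alpha u)^t(1-u)e^{-u}du .$$
These add up to $b-q_t$, which completes the induction.

*Proof of Parts 2 and 3.* Splitting the integral at $u=1/\alpha$ gives
$$\frac{q_t}b=\int_0^{1/\alpha}(1-\alpha u)^tue^{-u}du+(-1)^t\,e^{-1/\alpha}\alpha^t\,t!\,\Big(t+1+\frac1\alpha\Big).$$
The first term lies in $[0,1]$, and it tends to $(1+s)^{-2}$ when $\alpha\to0$ and $\alpha t\to s$. The second is unbounded in $t$. By Stirling's formula its modulus is $\exp((s\log s-s-1+o(1))/\alpha)$, uniformly for bounded $s=\alpha t$. The function $s\log s-s-1$ is negative for $s<s_*$ and positive for $s>s_*$. ∎

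## D Flip Patterns

In Appendices D–F the input law is symmetric, $T\to\infty$, $m\ge T^4$ and $1\le\Lambda\le T^{1/4}$. We will show that the event $\mathcal L=\{\overline{\mathsf L}(T)\le\Lambda\}$ has probability $o(1)$ for suitable $\Lambda$. Put
$$R=T^{6/5},\qquad B=T^{2/3},\qquad p_t=1+\|f_t\|+\|f_{t+1}\|,\qquad X^\sigma(t)=\sum_{s<t}\rho_s\mathbf 1_{\sigma\cdot x_s\ge0}\,x_s .$$
Since $\mathcal F$ is finite-dimensional, $|\rho_t|\le C(1+\|f_t\|)$. On $\mathcal L$,
$$\sum_{t<T}p_t^2\le C\Lambda T,\qquad\sum_{t<T}p_t\le CT^{9/8}=o(R),\qquad\max_{t<T}p_t\le CT^{5/8}=o(B).\tag{7}$$

Classify neurons by the number of coordinates with $|z_{r,k}(0)|\le R$. A neuron is *frozen* if there is none, and a *corner neuron* if there are at least two. Otherwise it *belongs to the edge* through $\sigma_r(0)$ in the unique such direction $k$, and its *side* at time $t$ is $\sigma_{r,k}(t)$.

**Lemma D.1.** *On $\mathcal L$, outside an event of probability $o(1)$, the following hold up to time $T$.*

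- *Part 1. Corner neurons have mass at most $B$. For each edge, each sign $a$ and each interval $I\subseteq[-R,R]$, the neurons of that edge with $a_r(0)=a$ and $z_{r,k}(0)\in I$ have mass within $B$ of $\nu|I|$. The frozen neurons with any given pattern form a fraction $2^{-d}+O(R/\sqrt m)$ of all neurons. Also $\|f_0\|\le\log T$.*
- *Part 2. $\|X^\sigma(t)-\sum_{s<t}G^\sigma(f^*-f_s)\|_\infty\le B$ for all $\sigma$.*
- *Part 3. Frozen neurons never flip, and edge neurons stay on their edge. We have $|a_r(t)-a_r(0)|\le1/2$, and one step moves a coordinate of $z_r$ by at most $B$. If $\sigma_r(s)=\sigma$ for $t\le s<t'$, then*
$$\|z_r(t')-z_r(t)-a_r(0)(X^\sigma(t')-X^\sigma(t))\|_\infty\le B .$$
- *Part 4. The neurons that flip at step $t$ have mass at most $Cp_t$.*

*Proof.* **Part 1.** The expected corner mass is $O(R^2/\sqrt m)=o(B)$. On $[-R,R]$ the density of $z_{r,k}(0)$ is $\eta(2\pi m)^{-1/2}(1+O(R^2/m))$. Also $\mathbb E\|f_0\|^2=O(1)$. Apply Fact A.2 and the inequalities of Markov and Chebyshev.

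**Part 2.** Each coordinate of the difference is a martingale with increments at most $C(1+\|f_t\|)$. By Fact A.1 and (7), the failure probability is $O(\exp(-cT^{1/12}))$.

**Part 3.** By (1) and (7), $|a_r(t)-a_r(0)|\le CT^{9/8}/\sqrt m$, and $z_r$ travels a total distance $o(R)$. Replacing $a_r(s)$ by $a_r(0)$ changes its displacement by at most $CT^{9/4}/\sqrt m=o(B)$.

**Part 4.** By symmetry $\langle\phi_\sigma,x_k\rangle=\sigma_k/(2d)$. Therefore
$$2d\,\langle f_{t+1}-f_t,x_k\rangle=\frac1{\sqrt m}\sum_ra_r(t)\big(\sigma_{r,k}(t+1)-\sigma_{r,k}(t)\big)+O(|\rho_t|).$$
A coordinate flips only in the direction of its update. So every nonzero summand equals $2|a_r(t)|\,\mathsf{Sign}(\rho_tx_{t,k})$, and there is no cancellation. Sum the resulting bound over $k$. ∎

## E Main Result 1: Training Divergence

**Theorem E.1.** *Assume the following.*

- *The input law is symmetric, $\eta>0$, $\eta'\ge0$ and $\gamma:=\gamma(f^*)>0$.*
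- *Either (a) $\eta'=0$ and $\operatorname{curl}(f^*)\le c_0\gamma$, or (b) the inputs are uniform and $\operatorname{dist}(f^*,\mathcal S)\le c_0\gamma$.*
- *Here $c_0>0$ is a small constant that depends only on the input law and on $\eta'/\eta$.*

*Then*
$$\lim_{T\to\infty}\ \sup_{m\ge T^4}\ \Pr\big[\overline{\mathsf L}(T)\le(\log T)^{1/12}\big]=0 .$$

*Proof.* Take $\Lambda=(\log T)^{1/12}$. We show that for large $T$, the event $\mathcal L$ is incompatible with the conclusions of Lemma D.1. The argument is deterministic.

Let $c_1$ be the constant of Lemma A.3. Fix $\tau\le\gamma/25$, a constant multiple of $\gamma$ to be chosen in Step 5, and put $\omega=c_1\tau\le\gamma/50$. We take $c_0$ so small that $\operatorname{curl}(f^*)\le\omega/2$, and in case (b) also $\operatorname{dist}(f^*,\mathcal S)<\tau$.

**Step 1: some neurons are driven to a threshold.** Let $N=\lceil\log T\rceil$ and $n=\lfloor\log T/(4\log N)\rfloor$. For $0\le j\le n$ put $h_j=N^{n-j}\lfloor T/N^n\rfloor$. Then $T/2\le h_0\le T$ and $h_n\ge T^{3/4}/2$.

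Choose $i,i'$ with $\langle f^*,\psi_i-\psi_{i'}\rangle=\gamma$. By Lemma B.1, every $f_t$ is orthogonal to $\psi_i-\psi_{i'}$. Part 2 of Lemma D.1 therefore gives
$$\mathbb E_\sigma\big[\sigma_iX_i^\sigma(h_0)-\sigma_{i'}X_{i'}^\sigma(h_0)\big]\ge\gamma h_0-2B .$$
So there are a pattern $\sigma^\circ$, a coordinate $k^\circ$ and a sign $a^\circ$ such that, with $s^\circ=\sigma^\circ_{k^\circ}$,
$$Y(t):=-a^\circ s^\circ X^{\sigma^\circ}_{k^\circ}(t)\quad\text{satisfies}\quad Y(h_0)\ge\gamma h_0/4 .$$
Let $Y^*(t)=\max_{t'\le t}Y(t')$.

**Step 2: a window with nearly constant velocities.** At level $j$, divide $[0,h_0]$ into windows of length $h_j$. The *slope* of a path on a window is its increment divided by the length of the window. Write $X=(X^\sigma)_\sigma$.

By (7), the mean squared slope of $X$ is at most $C\Lambda$ at every level. For a window $I$, let $\operatorname{var}(I)$ be the mean squared distance between the slope of $X$ on $I$ and its slopes on the $N$ children of $I$. From one level to the next, the mean squared slope increases by exactly the mean of $\operatorname{var}(I)$. At some level $j<n$ this mean is thus at most $C\Lambda/n$.

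At that level the slopes of $Y^*$ are nonnegative, with mean at least $\gamma/4$ and mean square at most $C\Lambda$. By Cauchy–Schwarz, at least a fraction $c/\Lambda$ of them are at least $\gamma/8$. By Markov's inequality there is then a window $I=[t_0,t_1]$, of length $h=h_j$, with
$$Y^*(t_1)-Y^*(t_0)\ge\frac{\gamma h}8,\qquad\sum_{t_0\le t<t_1}p_t^2\le C\Lambda^2h,\qquad\operatorname{var}(I)\le\frac{C\Lambda^2}n.\tag{8}$$

At the endpoints of the children of $I$, the path $X$ is within $h\sqrt{\operatorname{var}(I)}$ of its chord over $I$. Inside a child, both the path and the chord move by at most $C\Lambda h/\sqrt N$. Hence $X$ stays within $\epsilon h$ of its chord on $I$, where $\epsilon=C\Lambda/\sqrt n$. For large $T$ we have $B\le\epsilon h$.

For an edge $e$ in direction $k$, let $u_e^\pm$ be the slope of $X_k^{\sigma^\pm}$ on $I$, and let $\bar u_e=(u_e^++u_e^-)/2$. Put $\bar r=f^*-\frac1h\sum_{t_0\le t<t_1}f_t$. Then $\|\bar u\|_\infty\le C\Lambda$ and $\bar u=\bar v(\bar r)+O(B/h)$. By Lemma B.1, $\operatorname{dist}_\infty(\bar u,\mathcal G)\le\omega$.

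Apply Lemma A.3 to $\bar u$ to obtain $v'\in\mathcal G$, and take $g$ from (4). Then
$$\langle g,J_e\rangle=v'_e,\qquad\|g\|\le C\Lambda .$$

**Step 3: crossings agree with $v'$.** Put $\beta=3\epsilon/\omega$. Call a neuron *exceptional* if it is a corner neuron, or if it flips in the first or last $\lceil\beta h\rceil$ steps of $I$. By Part 4 of Lemma D.1, (8) and Cauchy–Schwarz, the exceptional mass is at most
$$C\Lambda\sqrt\beta\,h+B=o(h/\Lambda),\tag{9}$$
where the last step uses $\Lambda^{10}=o(n)$.

Consider a non-exceptional neuron of an edge $e$ that flips during $I$, and let $a=a_r(0)$. Let $s$ and $s'$ be its sides at times $t_0$ and $t_1$. We claim that
$$s\,a\,u_e^{s}\le\omega\qquad\text{and}\qquad s'a\,u_e^{s'}\ge-\omega.\tag{10}$$
If its first flip in $I$ is at step $t$, then Part 3 of Lemma D.1 gives
$$0\ge s\,z_{r,k}(t+1)\ge s\,a\,u_e^s\,(t+1-t_0)-\epsilon h-B .$$
If its last flip in $I$ is at step $t$, then $|z_{r,k}(t+1)|\le B$, and so
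$$0\le s'z_{r,k}(t_1)\le s'a\,u_e^{s'}\,(t_1-t-1)+\epsilon h+2B .$$
In both displays the elapsed time is at least $\beta h$. This proves (10).

Suppose now that the neuron changes side, so that $s'=-s$, and put $\zeta=as'$. By (10), $\zeta u_e^+\ge-\omega$ and $\zeta u_e^-\ge-\omega$. Hence $\zeta\bar u_e\ge-\omega$, and Lemma A.3 yields
$$\zeta v'_e\ge0.\tag{11}$$

**Step 4: many crossings agree strictly.** Let $e$ be the edge through $\sigma^\circ$ in direction $k^\circ$. Consider its neurons that have output sign $a^\circ$, start on side $s^\circ$, and satisfy
$$Y^*(t_0)+B<|z_{r,k^\circ}(0)|<Y^*(t_1)-B .$$
By Part 3 of Lemma D.1, each of them flips for the first time during $I$. By Part 1, (8) and (9), the non-exceptional ones have mass at least $\nu\gamma h/8-o(h)$.

At some time in $I$, the path $Y$ exceeds $Y(t_0)$ by at least $\gamma h/8$. Its slope therefore satisfies
$$-a^\circ s^\circ u_e^{s^\circ}\ge\gamma/8-\epsilon\ge\gamma/10 .$$
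By the second inequality of (10), these neurons cannot end on side $s^\circ$. So they change side, with $\zeta=-a^\circ s^\circ$, and
$$\zeta v'_e\ge\zeta\bar u_e-\frac\tau2\ge\frac12\Big(\frac\gamma{10}-\omega\Big)-\frac\tau2\ge\frac\gamma{50}.\tag{12}$$

**Step 5: the contradiction.** Decompose
$$f_{t_1}-f_{t_0}=\underbrace{\frac1{\sqrt m}\sum_ra_r(t_0)\big(\phi_{\sigma_r(t_1)}-\phi_{\sigma_r(t_0)}\big)}_{U_1}+\underbrace{\frac1{\sqrt m}\sum_r\big(a_r(t_1)-a_r(t_0)\big)\phi_{\sigma_r(t_1)}}_{U_2}.$$
An edge neuron that changes side contributes $|a_r(t_0)|\,\zeta v'_e/\sqrt m$ to $\langle g,U_1\rangle$. By (9), the exceptional neurons contribute $o(h)$ in total. So (11) and (12) give
$$\langle g,U_1\rangle\ge\nu\gamma^2h/800-o(h).$$

In case (a) we have $U_2=0$, and we take $\tau=\gamma/25$.

In case (b), use (1), the frozen fractions in Part 1 of Lemma D.1, and the identity $\sum_{t_0\le t<t_1}\rho_t\phi_\sigma(x_t)=\sigma\cdot(X^\sigma(t_1)-X^\sigma(t_0))$. Together with Part 2 they give
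$$U_2=\eta'h\,\mathbb E_\sigma\big[\langle\bar r,\phi_\sigma\rangle\phi_\sigma\big]+O(B)=\eta'h\sum_S\langle\bar r,\hat\phi_S\rangle\hat\phi_S+O(B).$$
Write $\bar r$ as the sum of $\sum_{S\in\mathcal A}r_S\hat\phi_S$, an element of $H_\emptyset$, an odd function orthogonal to all linear functions, and a remainder of norm at most $\tau$. The two middle terms have $\bar v=0$ and are orthogonal to $\hat\phi_S$ for $S\in\mathcal A$. Therefore
$$\sum_{S\in\mathcal A}v'_S\langle\bar r,\hat\phi_S\rangle=\sum_{S\in\mathcal A}\big(\lambda_Sr_S+O_d(\tau)\big)\big(\|\hat\phi_S\|^2r_S+O_d(\tau)\big)\ge-C_d\tau^2,$$
where the last step minimizes over each $r_S$, using $\lambda_S>0$ from Lemma B.2. By (4), $\langle g,U_2\rangle\ge-C_d\eta'\tau^2h-o(h)$. We choose $\tau$ so that $C_d\eta'\tau^2\le\nu\gamma^2/1600$.

In both cases $\langle g,f_{t_1}-f_{t_0}\rangle\ge ch\ge cT^{3/4}/2$. But by (7) the left side is at most $C\Lambda T^{5/8}$, a contradiction. ∎

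## F Main Result 2: Polynomial Growth

**Theorem F.1.** *Assume the following.*

- *The input law is symmetric, and almost every input has a dominant coordinate.*
- *$\eta>0$, $\eta'=0$, $\gamma:=\gamma(f^*)>0$ and $\operatorname{curl}(f^*)=0$.*

*Then $\lim_{T\to\infty}\sup_{m\ge T^4}\Pr[\overline{\mathsf L}(T)\le T^{1/4}]=0$.*

*Proof.* Take $\Lambda=T^{1/4}$, and work on $\mathcal L$ with the conclusions of Lemma D.1. Note that $RB=o(T^2)$.

Fix an edge $e$ in direction $k$. For its neurons put $\xi_r=a_rz_{r,k}$ and $s_r=a_r\sigma_{r,k}$, so that $|\xi_r|=s_r\xi_r$. Let $V_e=(X_k^{\sigma^+}+X_k^{\sigma^-})/2$. The gate depends only on the sign of the weight at the dominant coordinate. Hence $\psi_k(x)=\frac12|x_k|\mathbf 1_{k\text{ is dominant}}$, and
$$\xi_r(t+1)-\xi_r(t)=V_e(t+1)-V_e(t)+a_r\,\rho_t\psi_k(x_t)\,s_r(t).\tag{13}$$

The conditional mean of $\rho_t\psi_k(x_t)$ is $\delta_k=\langle f^*-f_t,\psi_k\rangle$. It does not depend on $t$, because the $H_\emptyset$-component of $f_t$ is always $m^{-1/2}\sum_ra_r\hat\phi_\emptyset$. We have $\gamma/2\le\max_k|\delta_k|\le C\log T$.

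We will bound from both sides the quantity
$$Q_e(t)=\frac1{\sqrt m}\sum_{r\in e}\big(|\xi_r(t)|-|\xi_r(0)|\big).$$

**Step 1: upper bound.** Let $M_e(t)=\frac1{2\sqrt m}\sum_{r\in e}(s_r(t)-s_r(0))$. Then $|M_e|\le CR$, and $\sum_eM_e(t)J_e=f_t-f_0+O(B)$ has norm $O(B)$.

In one step, $|\xi_r|$ increases by $s_r(t)$ times the increment (13), plus at most $2|\rho_t|$ if the neuron flips. By Part 1 of Lemma D.1, both $\sum_{r\in e}s_r(0)$ and $\sum_{r\in e}a_r$ are $O(B\sqrt m)$. With Part 4 this gives
$$Q_e(t+1)-Q_e(t)\le2M_e(t)\big(V_e(t+1)-V_e(t)\big)+Cp_t(B+p_t).$$
Sum the first term over $e$. Its conditional mean is $2\sum_eM_e(t)\bar v_e(f^*-f_t)$. Since $\bar v(f^*-f_t)\in\mathcal G$, this equals $2\langle g_t,\sum_eM_e(t)J_e\rangle$ for some $g_t$ with $\|g_t\|\le Cp_t$. So it is $O(Bp_t)$.

The martingale part has increments at most $CR(1+\|f_t\|)$. By Fact A.1 it stays below $RB$ outside an event of probability $o(1)$. Using (7), we obtain
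$$\sum_eQ_e(t)\le CRB\qquad\text{for all }t\le T.\tag{14}$$

**Step 2: comparison with a simpler flow.** Fix $e$, and write $V=V_e$ and $\delta=\delta_k$. Let $F_t^a$ be the composition of the maps
$$\xi\mapsto\xi+V(j+1)-V(j)+a\delta\,\mathsf{Sign}(\xi),\qquad j=0,\dots,t-1 .$$
For a neuron with $a_r=a$, the sum $n_r(t)=a\sum_{j<t}(\rho_j\psi_k(x_j)-\delta)s_r(j)$ is a martingale. By Fact A.1 and Markov's inequality, outside an event of probability $o(1)$ we have $\max_t|n_r(t)|\le B$ for all but a mass $B$ of the neurons of $e$. The excluded neurons affect the estimates below by $O(RB)$.

For a remaining neuron put $\Delta_t=F_t^a(\xi_r(0)+2B)-\xi_r(t)+n_r(t)$. Then $\Delta_0=2B$, and
$$\Delta_{t+1}-\Delta_t=a\delta\,\big(\mathsf{Sign}(F_t^a(\xi_r(0)+2B))-s_r(t)\big).$$
If $a\delta\ge0$, this increment is nonnegative whenever $\Delta_t>B$. If $a\delta<0$, it is nonnegative whenever $\Delta_t<-B$, and it is always at least $-2|\delta|$. In both cases $\Delta_t\ge-2B$ for all $t$. Together with the mirror argument, this gives
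$$F_t^a(\xi_r(0)-2B)-3B\le\xi_r(t)\le F_t^a(\xi_r(0)+2B)+3B.\tag{15}$$

The same reasoning shows that $\xi\le\xi'$ implies $F_t^a(\xi)\le F_t^a(\xi')+2|\delta|$. So $F_t^a$ is within $2|\delta|$ of a nondecreasing function, which is $O(R)$ on $[-2R,2R]$.

Bound the positive and negative parts of $\xi_r(t)$ from below by (15). By Part 1 of Lemma D.1 and summation by parts, replacing the sum over neurons by an integral costs $O(RB)$. Shifting the range of integration by $2B$ costs the same. Hence
$$\frac{Q_e(t)}\nu\ge\sum_{a=\pm1}\int_{-R}^R|F_t^a(\xi)|\,d\xi-2R^2-CRB.\tag{16}$$

**Step 3: lower bound.** Let $K_t^a=[-R+V(t)-a\delta t,\ R+V(t)+a\delta t]$. Its endpoints are $\pm R+o(R)$, and
$$\sum_{a=\pm1}\int_{K_t^a}|\xi|\,d\xi=2R^2+2\delta^2t^2+2V(t)^2 .$$
The $j$-th map sends Lebesgue measure on $K_j^a$ to Lebesgue measure on $K_{j+1}^a$ plus a correction. The correction is Lebesgue measure on the interval of radius $|\delta|$ around $V(j+1)-V(j)$, with a plus sign if $a\delta<0$ and a minus sign if $a\delta>0$. By time $t$, the later maps have carried it to points within $|\delta|(t-j)$ of $V(t)-V(j)$.

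For $x,y\ge0$ we have $(x-y)_+-(x+y)=-y-\min\{x,y\}$. Apply this with $x=|V(t)-V(j)|$ and $y=|\delta|(t-j)$ to the two corrections from step $j$, each of total variation $2|\delta|$. Then (16) becomes
$$\frac{Q_e(t)}\nu\ge2V(t)^2+\delta^2t^2-2|\delta|\sum_{j<t}\min\big\{|\delta|(t-j),\ |V(t)-V(j)|\big\}-CRB.\tag{17}$$

**Step 4: the contradiction.** Using the first entry of the minimum in (17) gives $Q_e(t)\ge2\nu V_e(t)^2-CRB$ for every edge. With (14), this implies $|V_e(t)|\le C\sqrt{RB}=o(T)$ for all $e$ and all $t\le T$.

Now take an edge with $|\delta|\ge\gamma/2$, and use the second entry at $t=T$. We get $Q_e(T)\ge cT^2$. All other edges have $Q_e(T)\ge-CRB$, so this contradicts (14). ∎

## G Main Result 3: Convergence of the Modified Estimator

**Theorem G.1.** *Assume the following.*

- *The input law on the sphere is arbitrary, the labels are bounded, and $\delta\in(0,1)$.*
- *Training uses (3), with $\eta'=\eta\le\eta_0$, where $\eta_0$ depends only on the data law.*
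- *$1\le\eta T\le m^{1/6}$, and $m$ is sufficiently large.*

*Then with probability at least $1-\delta$,*
$$\mathsf L(T)-\|f^\flat-f^*\|^2=\|f_T-f^\flat\|^2\le C_\delta\Big(e^{-c\eta T}+\eta+\frac{\eta T}{\sqrt m}\Big).$$

*Proof.* Define
$$K(x,x')=\frac{2^{-d}}{\sqrt{2\pi}}\sum_eJ_e(x)J_e(x')+\mathbb E_\sigma[\phi_\sigma(x)\phi_\sigma(x')].$$
On the support of the input law, its RKHS is $\mathcal F$, and its norm $\|\cdot\|_K$ is equivalent to $\|\cdot\|$. Put $\tilde f_0=f_0$ and $\tilde f_{t+1}=\tilde f_t+\eta\rho_tK(x_t,\cdot)$, where $\rho_t$ is the residual of the actual network. Let $S=A\eta T$ for a large constant $A$, and let $\tau$ be the first $t$ with $\eta\sum_{s<t}|\rho_s|>S$.

**Tracking.** For $t<\tau$, each $w_{r,k}$ and each $a_r$ has moved by at most $CS/\sqrt m$. Classify the neurons as in Appendix D, now using this radius in the variables $w$. With probability at least $1-\delta/3$, the initialization satisfies the following.

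- $\|f_0\|\le C_\delta$, and there are at most $C_\delta S^2$ corner neurons.
- Each pattern has frequency $2^{-d}+O_\delta(m^{-1/2})$.
- For each edge, each output sign and each interval $I$ within this radius of zero, the number of neurons is $2^{-d}m|I|/\sqrt{2\pi}+O_\delta(\sqrt S\,m^{1/4}+S^2)$.

The last item follows from Chebyshev's inequality and from Fact A.2, applied conditionally to the $O(S\sqrt m)$ neurons near the threshold.

By (3), the update of a neuron of $e$ does not depend on its side. Its coordinate has therefore moved by
$$\frac{a_r(0)\,\eta}{2\sqrt m}\sum_{s<t}\rho_sJ_e(x_s)+O(S^2/m).$$
Counting the neurons that this displacement carries across zero produces the first term of $K$. The change of the output weights produces the second term, with error $O_\delta(S^2/\sqrt m)$. Thus for $t<\tau$,
$$\|f_t-\tilde f_t\|\le\epsilon:=C_\delta\big(\sqrt S\,m^{-1/4}+S^2m^{-1/2}\big).$$
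Since $\eta T\le m^{1/6}$, we have $\epsilon^2\le C_{\delta,A}\,\eta T/\sqrt m$, which is at most $1$ for large $m$.

**Contraction.** Let $P_t=\|\tilde f_t-f^\flat\|_K^2$. On $\{t<\tau\}$,
$$\begin{aligned}\mathbb E[P_{t+1}\mid\text{past}]&=P_t-2\eta\langle f_t-f^\flat,\tilde f_t-f^\flat\rangle+\eta^2\,\mathbb E[\rho_t^2K(x_t,x_t)\mid\text{past}]\\&\le(1-c\eta)P_t+C\eta(\epsilon^2+\eta),\end{aligned}$$
where the first step uses the reproducing property and $f^*-f^\flat\perp\mathcal F$, and the second uses the equivalence of norms and $\eta\le\eta_0$. Given the initialization, it follows that
$$\mathbb E[P_t\mathbf 1_{t<\tau}]\le e^{-c\eta t}P_0+C(\epsilon^2+\eta).$$
In particular $\mathbb E[|\rho_t|\mathbf 1_{t<\tau}]\le C_\delta$, with a constant that does not depend on $A$. Hence $\Pr[\tau\le T]\le C_\delta/A$, which is at most $\delta/3$ for large $A$. Markov's inequality for $P_T\mathbf 1_{T<\tau}$ and the tracking bound finish the proof. ∎
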